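# Searching for a better signed Laplacian: Cheeger's inequality is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for finding polarized communities in signed graphs rest on a Cheeger inequality. This inequality loses a square root, and it applies only to communities with two bands. It is natural to hope that a better matrix than the signed Laplacian would remove either limitation.

We prove, unconditionally, that no matrix of size $2^{o(n)}$ that depends linearly on the edge weights does so. For two bands we find the exact threshold. The signed Laplacian tells graphs with Cheeger constant below $\varepsilon$ from those with constant above $a$ whenever $a\ge 2\sqrt{\varepsilon(1-\varepsilon)}$. For every smaller $a>\varepsilon$, the smallest matrix that does so has size $2^{\Theta(n)}$. The same dichotomy holds for the conductance of unsigned graphs. For three or more bands, no such matrix satisfies a Cheeger inequality of any strength. The lower bounds extend to seeded queries and to locally-biased eigenproblems.

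## 1 Introduction

A polarized community in a social network consists of groups, or *bands*, that are friendly inside, hostile to each other, and weakly tied to everyone else. For two bands, the standard way to detect one is spectral. The smallest eigenvalue $\lambda_1$ of the signed Laplacian and the signed Cheeger constant $h$ satisfy $\lambda_1/2\le h\le\sqrt{2\lambda_1}$ [2, 23].

Xiao, Ordozgoiti and Gionis [25] build on this inequality to search for polarization around seed nodes. Following Mahoney et al. [16], they solve a locally-biased eigenproblem and obtain a guarantee of order $\sqrt h$. Their first open question is whether the approach extends to more than two bands.

**Motivation.** Both the square root and the restriction to two bands could be artifacts of one particular matrix. Several alternatives to the signed Laplacian have been proposed [5, 7, 17]. One can also pass to much larger matrices, indexed by tuples or subsets of nodes [18, 24]. Examples on which a given matrix fails say nothing about the next one. We therefore ask what the best matrix of a given size can do.

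**Contributions.** We consider all symmetric matrices whose entries are affine functions of the edge weights. We assume no sparsity, symmetry under relabeling, or efficient construction.

- For two bands, and for ordinary conductance, Cheeger's inequality is optimal among all such matrices of size $2^{o(n)}$, including its constants (Theorem 1).
- For three or more bands, no such matrix has a Cheeger inequality (Theorem 2). Within this class, the question of [25] has a negative answer.
- Matrices of size $2^{n^{0.99}}$ approximate these constants no better than $n^{\Omega(1)}$ (Theorem 3).
- Seeds, and a few additional constraints, do not help (Theorem 4).

Our results concern eigenvalue bounds that are valid for all weighted graphs. They do not cover nonlinear constructions such as matrix geometric means [17] or reweighted eigenvalues [13], nor algorithms that process eigenvectors further.

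### 1.1 Related work

**Spectral graph theory on signed graphs.** The discrete Cheeger inequality [1, 6] was extended to bipartiteness by Trevisan [23] and by Bauer and Jost [3], and to signed graphs by Atay and Liu [2]. Communities with many bands correspond to the weak balance of Davis [8]. Chiang et al. [5] showed that the cut objective associated with the signed Laplacian [12] does not extend directly to more than two bands. Their argument is specific to that matrix.

**Limits of spectral methods.** Guattery and Miller [9], and recently Gunluk and Oliveira [10], construct graphs on which cuts obtained from Laplacian eigenvectors are poor. Under the Small-Set Expansion Hypothesis, the square root is unavoidable in polynomial time [22], and hypergraphs have no efficiently computable linear operator with a Cheeger inequality [4]. NP-hardness of every constant-factor approximation of uniform sparsest cut was announced in [20]. Our bounds are of a different kind: they need no assumption, and they hold even for gaps that the Leighton–Rao linear program [15] decides in polynomial time.

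**Lower bounds for convex relaxations.** Lee et al. [14], and recently Kothari and Lin [11], bound the size of semidefinite relaxations of constraint satisfaction problems. Raghavendra et al. [21] bound the size of linear matrix inequalities that describe hyperbolicity cones. Our model is theirs, with an approximation gap.

We share with [14] the idea that a small matrix yields a low-degree witness. Substituting non-Boolean variables into that witness is in the spirit of the invariance principle [19]. To our knowledge, the exact threshold, and the simulation on sparse graphs that reaches linear degree, are new.

## 2 Problem formulation

**Signed graphs.** Let $V=\{1,\dots,n\}$. A *signed graph* is a vector $w$ of nonnegative weights $w(uv,s)$, one for each pair of distinct nodes and each sign $s=\pm1$. A pair may carry both signs; Appendix A.4 shows that this is inessential. A graph is *regular* if every node has weighted degree 1. The signed Laplacian is given by
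$$x^TLx=\sum_{uv,s}w(uv,s)\,(x_u-sx_v)^2 .$$

**Measuring polarization.** A *community with $k$ bands* consists of disjoint sets $C_1,\dots,C_k$ with nonempty union $U$. An edge is *frustrated* if it is positive and joins two different bands, or negative and lies inside a band. The *cost* of the community is twice the weight of the frustrated edges plus the weight of the edges leaving $U$.

In a regular graph, the *ratio* of the community is its cost divided by $|U|$. We write $h_k(w)$ for the minimum ratio, and $h_\infty=\min_k h_k$. A community with two bands is a vector $x\in\{0,\pm1\}^V$, and its cost is $\sum w(uv,s)|x_u-sx_v|$. Thus $h_2$ is the signed Cheeger constant of [2].

The *conductance* of a regular unsigned graph is the minimum, over nonempty sets $A$ with at most half of the nodes, of the weight leaving $A$ divided by $|A|$.

**Eigenvalue tests.** A *test of size $N$* is an affine map $P$ from weight vectors to real symmetric $N\times N$ matrices. It *accepts* $w$ if $P(w)\succeq0$, and *rejects* $w$ otherwise.

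> **Problem (Separation).** Given $\varepsilon<a$, find the smallest test that rejects every regular graph with $h_k<\varepsilon$ and accepts every regular graph with $h_k>a$. We say that such a test *separates* the two classes.

If $M$ and $M'\succ0$ are affine in $w$, their smallest generalized eigenvalue is at least $\tau$ exactly when $M-\tau M'\succeq0$. So tests include the matrix pencils of [5, 7, 12]. The sum of the $j$ smallest eigenvalues of $M$ is the smallest eigenvalue of its $j$-th additive compound, which is affine and has size $\binom Nj$. Since only regular graphs matter, any normalization by total degrees is also allowed.

The performance of the Laplacian is described by the sharp form of Cheeger's inequality (compare [3] and [6, Theorem 2.3]).

**Claim 1.** *For every regular signed graph, $1-\sqrt{1-h_2^2}\le\lambda_1\le2h_2$. For unsigned graphs the same holds with the conductance and the second eigenvalue.*

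*Proof.* The upper bound follows by evaluating $L$ on the best community.

For the lower bound, let $x$ be a unit vector and put $g(t)=1-\sqrt{1-t^2}$. For an edge $e=(uv,s)$, define
$$p_e=w(e)(x_u^2+x_v^2),\qquad t_e=\frac{\big|\,x_u|x_u|-sx_v|x_v|\,\big|}{x_u^2+x_v^2}.$$
The $p_e$ sum to 1. Considering the two signs of $sx_ux_v$ gives $w(e)(x_u-sx_v)^2\ge p_e\,g(t_e)$. Integrating the cost of the communities $\operatorname{sign}(x)\mathbf 1[x^2>\tau]$ over $\tau>0$ gives $\sum p_et_e\ge h_2$. As $g$ is convex and increasing, $x^TLx\ge g(h_2)$.

In the unsigned case, apply this argument to the positive or negative part of the second eigenvector, whichever has smaller support. The upper bound follows from the centered indicator of the best set. ∎

**The double cover.** The *cover* of $w$ is the unsigned graph on $V\times\{\pm1\}$ in which $(u,\tau)$ and $(v,\tau')$ are joined with weight $w(uv,\tau\tau')$. Let $w[A,A']$ be the total weight of the ordered pairs in $A\times A'$. We define
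$$\partial_w(A)=w[A,A^c],\qquad \|w\|_\square=\max_{A,A'}\big|w[A,A']\big|.$$
These definitions apply to all real weight vectors, and $\|w\|_\square\le4\|w\|_1$.

Let $\phi(w)$ be the conductance of the cover. A community $x$ gives the set $\{(u,x_u):x_u\neq0\}$, whose boundary equals its cost. Hence $\phi(w)\le h_2(w)$.

**Two families of graphs.** Let $\omega=1/(2(n-1))$, and let $\bar w$ be the graph with all weights equal to $\omega$. It is regular, and $\phi(\bar w)\ge1/2$. For $\sigma\in\{\pm1\}^V$ and $0\le\rho\le1$, define the regular *planted graph*
$$w^{\sigma,\rho}(uv,s)=\omega\,(1+\rho s\sigma_u\sigma_v).$$
The community $\sigma$ has ratio $(1-\rho)/2$ in this graph. On the other side, let
$$\mathcal N(a)=\{\,w\text{ regular}:\ \phi(w)>a,\ \ \|w-\bar w\|_\square\le n/200\,\}.$$

## 3 Theoretical analysis

**Theorem 1 (Two bands).** *Fix $0<\varepsilon<a<1/2$, and consider separating $h_2<\varepsilon$ from $h_2>a$.*

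1. *If $a\ge2\sqrt{\varepsilon(1-\varepsilon)}$, the test $L-2\varepsilon I$, of size $n$, succeeds.*
2. *If $a<2\sqrt{\varepsilon(1-\varepsilon)}$, the smallest test has size $2^{\Theta(n)}$.*

*The same holds for the conductance of unsigned graphs with $n$ even, using the test $L+\frac1n\mathbf 1\mathbf 1^T-2\varepsilon I$ in part 1.*

**Theorem 2 (Three or more bands).** *Fix $0<\varepsilon<1/4$, and let $n$ be a multiple of 5. Every test that separates $h_3<\varepsilon$ from $h_\infty\ge1/4$ has size $2^{\Omega(n)}$.*

For $3\le k\le\infty$ we have $h_\infty\le h_k\le h_3$. So no affine $M$ of size $2^{o(n)}$ satisfies
$$g_1(h_k)\le\lambda_{\min}(M(w))\le g_2(h_k)$$
for fixed nondecreasing functions with $g_1(1/4)>0$ and $g_2(t)\to0$ as $t\to0$. If $M\succeq0$, the same is true of its $j$-th eigenvalue for any fixed $j$, because the sum of the first $j$ eigenvalues is within a factor $j$ of it.

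**Theorem 3 (Vanishing gaps).** *There is an absolute constant $C_0$ with the following property. If $0<a\le1/10$, $\varepsilon=a^2$ and $n\ge a^{-C_0}$, then every test for the problems in Theorems 1 and 2 has size at least $2^{a^{C_0}n}$.*

Taking $a=n^{-c}$ for a small constant $c$ gives the polynomial approximation gap stated in the introduction.

The *local constant* of [25] is the minimum ratio of a two-band community that has prescribed seeds in its bands and volume at most a given bound $m$.

**Theorem 4 (Seeds and constraints).**

1. *Consider the local constant with one seed per band and an integer volume bound $m\le n-2$. For $\varepsilon,a$ as in Theorem 1(2), every separating test has size $2^{\Omega(m)}$, even if it depends on the seeds and on $m$.*
2. *Fix $b,\delta>0$. Let $M$ be affine of size $N\ge2$. Let $\mathcal Y$ be a compact convex set of symmetric matrices of norm at most $b$, spanning a space of dimension $d$, and put*
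$$\Lambda(w)=\max_{Y\in\mathcal Y}\lambda_{\min}(M(w)+Y).$$
*If $\Lambda\ge\delta$ on one class of graphs and $\Lambda\le-\delta$ on another, then a test of size $N^{O(d+1)}$ separates the two classes.*

Part 2 gives $(d+1)\log N=\Omega(n)$ for the problems of Theorems 1(2) and 2, and $(d+1)\log N=\Omega(m)$ for the seeded problem. It covers the locally-biased eigenvalue of [25]. By the duality shown there, for a unit seed vector $\mathbf s$ and correlation $\kappa$ this eigenvalue equals
$$\max_{\beta\ge0}\lambda_{\min}\big(L-\beta(\mathbf s\mathbf s^T-\kappa^2I)\big).$$
Here $d=1$. When $\kappa^2\le1/2$, evaluating on $\mathbf s$ shows that $\beta\le4$ suffices.

All the lower bounds come from one statement.

**Proposition 1.** *Let $0<a<1/2$ and $0<\rho_0<\sqrt{1-a^2}$. There is $c>0$ such that, for $n\ge1/c$, every test that accepts all of $\mathcal N(a)$ and rejects $w^{\sigma,\rho_0}$ for every $\sigma$ has size at least $2^{cn}$.*

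The proof has three steps. We first normalize the test. We then show that a small test rejects the planted graphs by means of a vector that is a low-degree polynomial in $\sigma$. Finally we substitute other random variables for the monomials of this polynomial, and obtain a vector that makes the test reject a graph in $\mathcal N(a)$.

### 3.1 Proof of Proposition 1

Choose $\alpha\in(a,1/2)$ and an integer $\ell\ge2$ such that
$$\rho:=\sqrt{1-\alpha^2}\,\cos(\pi/\ell)>\rho_0 .$$
Put $r=(1+\alpha)/(1-\alpha)$, $\eta=\rho-\rho_0$, and
$$Q=\max\{(\tfrac12-\alpha)^{-1},\ (\alpha-a)^{-1},\ \eta^{-1},\ \ell r^\ell\}.$$

In this subsection and in Appendices A.1–A.3, $O(\cdot)$ hides factors polynomial in $Q$, except in exponents, where it denotes an absolute constant. A parameter $\gamma$ is *small* if it is below a suitable inverse polynomial in $Q$. The number $n$ is *large* if it exceeds a suitable polynomial in $Q/\gamma$. The proof will give $c=Q^{-O(1)}$.

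Let $P$ be a test of size $N$ as in the proposition.

**Claim 2.** *Without increasing $N$, we may assume that $P$ is linear, that $P(\bar w)=I$, and that $\|P(z)\|\le C\|z\|_\infty/\omega$ for every real weight vector $z$, where $C=O(1)$.*

*Proof.* Regular graphs have total weight $n/2$, so the constant term of $P$ can be absorbed into its linear part.

For a real vector $z$ with degrees $d_u$ and average degree $\bar d$, define
$$(Rz)(uv,s)=z(uv,s)-\frac{d_u+d_v-2\bar d}{2(n-2)} .$$
All degrees of $Rz$ equal $\bar d$, and $\|Rz\|_\infty\le7\|z\|_\infty$ for $n\ge4$. The linear map $R$ fixes regular graphs, so we may replace $P$ by $P\circ R$.

Suppose that $\|z\|_\infty\le\omega/C$, with $C=O(1)$ large enough. Then $\bar w\pm Rz$ are positive multiples of regular graphs whose weights are all within a factor $1\pm16/C$ of $\omega$. These graphs lie in $\mathcal N(a)$. Therefore
$$-P(\bar w)\preceq P(z)\preceq P(\bar w).$$
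In particular, every $P(z)$ vanishes on the kernel of $P(\bar w)$. Restrict to the orthogonal complement of this kernel and conjugate by $P(\bar w)^{-1/2}$. This does not change which graphs are accepted. ∎

From now on $\sigma$ is uniformly random, and $\sigma^S=\prod_{u\in S}\sigma_u$.

**Claim 3.** *There is a vector-valued polynomial $\psi(\sigma)=\sum_S\psi_S\sigma^S$, of degree $O(1+\log N)$, such that $\sum_S\|\psi_S\|^2=1$ and*
$$\mathbb E\big[\psi(\sigma)^TP(w^{\sigma,\rho})\psi(\sigma)\big]\le-\eta/2 .$$

*Proof.* We have
$$w^{\sigma,\rho_0}=\frac{\rho_0}{\rho}\,w^{\sigma,\rho}+\Big(1-\frac{\rho_0}{\rho}\Big)\bar w,$$
and this graph is rejected. Hence $\lambda_{\min}(P(w^{\sigma,\rho}))<-\eta/\rho_0\le-\eta$ for every $\sigma$.

By Claim 2, the matrix $H(\sigma)=2CI-P(w^{\sigma,\rho})$ is positive semidefinite. Its entries have degree at most 2 in $\sigma$, and its largest eigenvalue is at least $2C+\eta$. Apply the power mean inequality to a uniformly random eigenvalue of $H(\sigma)$:
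$$\frac{\mathbb E\operatorname{tr}H^{2q+1}}{\mathbb E\operatorname{tr}H^{2q}}\ \ge\ \Big(\frac{\mathbb E\operatorname{tr}H^{2q}}N\Big)^{1/(2q)}\ \ge\ (2C+\eta)\,N^{-1/(2q)}.$$
For some integer $q=O(1+\log N)$, the right side is at least $2C+\eta/2$.

The two traces are the sums of $\psi^TH\psi$ and of $\|\psi\|^2$ over the columns $\psi$ of $H^q$. So some column that is not identically zero satisfies $\mathbb E\,\psi^TH\psi\ge(2C+\eta/2)\,\mathbb E\|\psi\|^2$. It has degree at most $2q$. Normalizing it proves the claim. ∎

The next claim is the main step, and is proved in the Appendix. Let $z_{uv}$ be the weight vector with entry $s\omega$ at $(uv,s)$ and zeros on all other pairs.

**Claim 4 (Simulation).** *Let $\gamma$ be small and $n$ large. There are an integer $t\ge(\gamma/Q)^{O(1)}n$, a random graph $w$ that always lies in $\mathcal N(a)$, and bounded random variables $\chi_S$ for $|S|\le t$, such that the weight vectors*
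$$\Delta_{S,S'}=\mathbb E[\chi_S\chi_{S'}\,w]-\mathbb E[\sigma^S\sigma^{S'}\,w^{\sigma,\rho}]$$
*have the following form, for some $\delta=O(\gamma)$.*

1. *If $S=S'$, then $\|\Delta_{S,S}\|_\infty\le\delta\omega$.*
2. *If $S\triangle S'=\{u,v\}$, then $\Delta_{S,S'}=\delta_{|S|,|S'|}\,z_{uv}$, where the scalars satisfy $|\delta_{j,j'}|\le\delta$.*
3. *Otherwise $\Delta_{S,S'}=0$.*

We now finish the proof. Suppose that the polynomial of Claim 3 has degree at most $t$, and put $\Psi=\sum_S\psi_S\chi_S$. The test always accepts $w$. By linearity of $P$,
$$0\le\mathbb E[\Psi^TP(w)\Psi]=\mathbb E[\psi^TP(w^{\sigma,\rho})\psi]+\sum_{S,S'}\psi_S^TP(\Delta_{S,S'})\psi_{S'} .\tag{1}$$
By Claim 2, the terms with $S=S'$ contribute at most $C\delta$.

For the other terms, let $\psi_j(\sigma)$ be the degree-$j$ part of $\psi$, and put $z^\sigma=\sum_{uv}\sigma_u\sigma_vz_{uv}$. Then $\|z^\sigma\|_\infty=\omega$, so $\|P(z^\sigma)\|\le C$. The terms with $S\ne S'$ sum to
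$$\sum_j\ \sum_{j'\in\{j-2,\,j,\,j+2\}}\delta_{j,j'}\ \mathbb E\big[\psi_j(\sigma)^TP(z^\sigma)\,\psi_{j'}(\sigma)\big].$$
Since $\sum_j\mathbb E\|\psi_j\|^2=1$, the Cauchy–Schwarz inequality bounds this by $3C\delta$.

Thus (1) gives $\eta/2\le4C\delta=O(\gamma)$, which is false for a suitable $\gamma=Q^{-O(1)}$. So the degree of $\psi$ exceeds $t$, and $\log N\ge Q^{-O(1)}n$ for large $n$. ∎

### 3.2 Proof of Theorem 1

The condition $a\ge2\sqrt{\varepsilon(1-\varepsilon)}$ is equivalent to $1-\sqrt{1-a^2}\ge2\varepsilon$. Part 1 therefore follows from Claim 1.

For part 2, choose $\rho_0$ with $1-2\varepsilon<\rho_0<\sqrt{1-a^2}$. Every planted graph $w^{\sigma,\rho_0}$ has $\phi\le h_2<\varepsilon$. Every graph in $\mathcal N(a)$ has $h_2\ge\phi>a$. Proposition 1 now gives the lower bound for $h_2$.

For conductance, note that the cover depends linearly on $w$. Composing a test on $2n$ nodes with the cover gives a test to which Proposition 1 applies.

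For the upper bound, take the diagonal matrix with one entry $\mathrm{cost}-a|U|$ for each community, or the analogous entry for each admissible unsigned set. Its size is at most $3^n$. ∎

### 3.3 Proof of Theorem 2

Let $w$ be a regular graph on $V$, with $n=|V|$ a multiple of 4. Multiply its weights by $3/4$, add a set $Z$ of $n/4$ new nodes, and join every node of $V$ to every node of $Z$ by a negative edge of weight $1/n$. The result $w^Z$ is regular and depends affinely on $w$.

Choose $\rho_0\in(1-2\varepsilon,1)$ and $a\in(0,1/2)$ with $\rho_0<\sqrt{1-a^2}$. If $w=w^{\sigma,\rho_0}$, the two sides of $\sigma$ together with $Z$ show that $h_3(w^Z)\le(1-\rho_0)/2<\varepsilon$. By Proposition 1, it remains to show that $h_\infty(w^Z)\ge1/4$ for every $w\in\mathcal N(a)$.

Consider a community with any number of bands. Suppose that it contains a set $U$ of $xn$ nodes of $V$, and a fraction $y$ of $Z$. Let $C_1,C_2,\dots$ be its bands restricted to $V$. In $\bar w$, every pair of nodes that meets $U$ costs exactly $2\omega$. So the restricted community costs at least $n(x-x^2/2)$ in $\bar w$.

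Put $z=w-\bar w$, and let $z^s(A,A')$ be the sum of $z(uv,s)$ over $(u,v)\in A\times A'$. Each such sum is at most $\|z\|_\square$ in absolute value. The costs in $w$ and in $\bar w$ differ by
$$z^+(U,U)+z^+(U,V\setminus U)+z^-(U,V\setminus U)+\sum_i z^-(C_i,C_i)-\sum_iz^+(C_i,C_i).$$
To bound a sum over the bands, give each band an independent random sign. The sum is the expectation of the quadratic form of $z^s$ at the resulting vector in $\{0,\pm1\}^V$, so its absolute value is at most $4\|z\|_\square$. The whole difference is therefore at most $11n/200<n/16$.

Adding the edges between $V$ and $Z$ that leave the community, its cost in $w^Z$ is at least $n$ times
$$\tfrac14(x+y-2xy)+\tfrac34\max\{0,\ x-\tfrac{x^2}2-\tfrac1{16}\}.$$
We need this to be at least $\frac14(x+y/4)$. Both sides are affine in $y$, and the case $y=0$ is immediate. For $y=1$, the difference is at least
$$\tfrac14(1-x)+\tfrac34\big(x-\tfrac{x^2}2-\tfrac1{16}\big)-\tfrac14\big(x+\tfrac14\big).$$
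This function is concave, and equals $9/64$ at $x=0$ and $1/64$ at $x=1$. ∎

### 3.4 Proof of Theorem 3

Take $\rho_0=1-a^2$, $\alpha=1.1a$ and $\ell=\lceil10/a\rceil$. The planted graphs have ratio $a^2/2<\varepsilon$. Moreover,
$$1-\rho\le\big(1-\sqrt{1-\alpha^2}\big)+\frac{\pi^2}{2\ell^2}\le0.7a^2,$$
and $r^\ell$ is bounded by an absolute constant. Hence $Q$ is at most a constant times $a^{-2}$. Proposition 1 holds with $c=Q^{-O(1)}$, and the reductions in Sections 3.2 and 3.3 apply unchanged. ∎

### 3.5 Proof of Theorem 4

For part 1, place a graph on $m$ nodes that include the two seeds, and place the uniform graph on the other $n-m$ nodes. If the first graph lies in $\mathcal N(a)$, the union has $h_2>a$, so its local constant exceeds $a$.

If the first graph is $w^{\sigma,\rho_0}$, start from the community $\sigma$ and move the two seeds to their prescribed bands. The resulting ratio is at most $(1-\rho_0)/2+4/m$. With $\rho_0$ as in Section 3.2, this is below $\varepsilon$ for large $m$. Apply Proposition 1.

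For part 2 we use tensor powers. Let $\mathcal Y_0\subseteq\mathcal Y$ be a $\delta/2$-net in operator norm, of size at most $(1+4b/\delta)^d$. Put
$$j=1+\lceil8b^2\delta^{-2}\ln|\mathcal Y_0|\rceil,\qquad\theta=\frac{\delta j}{2b^2}.$$
For a matrix $X$, let $\overline X$ be the average of its $j$ copies acting on the separate factors of $(\mathbb R^N)^{\otimes j}$. Then $\lambda_{\min}(\overline X)=\lambda_{\min}(X)$. Define the test
$$P(w)=\overline{M(w)}+F,\qquad F=\frac1\theta\log\sum_{Y\in\mathcal Y_0}\exp(\theta\overline Y).$$
The logarithm is operator monotone, so $F\succeq\overline Y$ for every $Y\in\mathcal Y_0$. Hence $\lambda_{\min}(P(w))\ge\Lambda(w)-\delta/2$.

Conversely, the minimax theorem gives $X\succeq0$ of trace 1 such that $\operatorname{tr}X(M(w)+Y)\le\Lambda(w)$ for all $Y\in\mathcal Y$. By Jensen's inequality and Hoeffding's lemma,
$$\operatorname{tr}(X^{\otimes j}F)\le\frac1\theta\ln\sum_{Y\in\mathcal Y_0}\big(\operatorname{tr}Xe^{\theta Y/j}\big)^j\le\max_{Y\in\mathcal Y}\operatorname{tr}XY+\frac{\theta b^2}{2j}+\frac{\ln|\mathcal Y_0|}\theta .$$
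The last two terms sum to at most $\delta/2$. So $\lambda_{\min}(P(w))\le\Lambda(w)+\delta/2$, and $P$ separates the two classes. ∎

## 4 Conclusion

Among eigenvalue bounds that are linear in the graph, no matrix of size $2^{o(n)}$ improves on the worst-case guarantee of the Laplacian. For three or more bands, no such matrix gives a Cheeger inequality. Progress on either problem must use nonlinear constructions, many constraints, or more than an eigenvalue bound.

Several questions remain. (i) What can be proved for tests that need only be correct on unweighted graphs? (ii) Can the trade-off $(d+1)\log N=\Omega(n)$ be strengthened to $d+\log N=\Omega(n)$? (iii) Does a similar threshold hold for matrices whose entries are polynomials of bounded degree in the weights?

## A Appendix

We prove Claim 4 in Appendices A.1–A.3, keeping the notation of Section 3.1. The graph $w$ will be a sparse random sample from a fixed template. The template has no sparse cut, but it carries a real function with the same second moments as the planted signs.

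### A.1 The template

The template has *types* $0,\dots,\ell$. It is a path with geometrically increasing weights that ends in a heavy, fully frustrated core.

Put $\zeta=\min\{1/4000,\ (1-2\alpha)/3\}$. Choose $m_1,\dots,m_\ell>0$ with $m_{j+1}=rm_j$ and $2\sum_jm_j=\zeta$. Define a probability distribution $m^s_{ij}$ on triples $(i,j,s)$ by
$$m^+_{j-1,j}=m^+_{j,j-1}=m_j,\qquad m^+_{\ell\ell}=m^-_{\ell\ell}=\frac{1-\zeta}2,$$
with all other entries zero. Its marginal $\mu_i=\sum_{j,s}m^s_{ij}$ satisfies
$$\mu_0=m_1,\qquad \mu_j=(1+r)m_j\ \ (0<j<\ell),\qquad \mu_\ell\ge1-\zeta.$$
In particular $1/\min_i\mu_i=O(1)$.

Put $W^s_{ij}=m^s_{ij}/(\mu_i\mu_j)$ and $K=\max_{i,j}(W^+_{ij}+W^-_{ij})$. Then $1\le K=O(1)$, and $\sum_{j,s}\mu_jW^s_{ij}=1$ for every $i$.

**Lemma 1.** *There is a function $f$ on the types with $\sum_i\mu_if(i)^2=1$ and $\sum_{i,j,s}s\,m^s_{ij}f(i)f(j)=\rho$.*

*Proof.* Let $f(0)=f(\ell)=0$, and let $f(j)$ be proportional to $m_j^{-1/2}\sin(\pi j/\ell)$ for $0<j<\ell$. Use the identity
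$$\sum_{j=1}^{\ell}\sin\tfrac{\pi(j-1)}\ell\,\sin\tfrac{\pi j}\ell=\cos\tfrac\pi\ell\,\sum_{j=1}^{\ell}\sin^2\tfrac{\pi j}\ell .$$
The ratio of the second sum in the lemma to the first is then $\frac{2\sqrt r}{1+r}\cos\frac\pi\ell=\rho$. ∎

For $g:\{0,\dots,\ell\}\times\{\pm1\}\to[0,1]$, put $G_i=g(i,1)+g(i,-1)$ and $|g|=\sum_i\mu_iG_i$. Define
$$\Phi(g)=\sum_{i,j,s,\tau}m^s_{ij}\,g(i,\tau)\big(1-g(j,s\tau)\big).$$

**Lemma 2.** *If $|g|\le1$, then $\Phi(g)\ge\alpha|g|$.*

*Proof.* Use the inequality $x(1-y)\ge x-y$ on $[0,1]^2$, and recall that $(r-1)/(r+1)=\alpha$. The terms with indices $(j-1,j)$ contribute at least
$$\sum_{j=1}^\ell m_j(G_{j-1}-G_j)\ \ge\ \alpha\sum_{j<\ell}\mu_jG_j-\frac\zeta2\,G_\ell .$$
Since $G_\ell\le1/(1-\zeta)$, the terms with indices $(\ell,\ell)$ contribute
$$\frac{1-\zeta}2\,G_\ell(2-G_\ell)\ge\Big(\frac12-\zeta\Big)G_\ell .$$
All other terms are nonnegative, and $\frac12-\frac32\zeta\ge\alpha\ge\alpha\mu_\ell$. ∎

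### A.2 The random graph

Put $D=80K/\gamma^4$ and $p=KD/n$. We sample as follows.

- Each node $u$ independently receives a type $i_u\sim\mu$ and a uniform sign $\sigma_u$.
- Independently, $\Gamma$ is a random unsigned graph that contains each pair with probability $p$.
- Given these choices, each pair $uv\in\Gamma$ independently receives a label $\xi_{uv}$. It equals $s\in\{\pm1\}$ with probability $W^{s\sigma_u\sigma_v}_{i_ui_v}/K$, and equals 0 otherwise.
- Each pair receives an independent coin $y_{uv}\in\{\pm1\}$ with mean $\rho$.

Let $w^0(uv,s)=1/D$ if $uv\in\Gamma$ and $\xi_{uv}=s$, and let $w^0(uv,s)=0$ otherwise. Its expectation given the types and signs is
$$w^*(uv,s)=W^{s\sigma_u\sigma_v}_{i_ui_v}/n .$$
Let $\mathcal G$ be the event that each type $i$ occurs $(1\pm\gamma^2)\mu_in$ times and that $\|w^0-w^*\|_\square\le\gamma^2n$.

**Lemma 3.** *We have $\Pr[\mathcal G^c]\le e^{-c_1n}$ for some $c_1=(\gamma/Q)^{O(1)}$. On $\mathcal G$, the following hold.*

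1. *The $w^0$-degrees of the nodes of any $U\subseteq V$ sum to $|U|\pm O(\gamma^2)n$.*
2. *Every set $A$ in the cover with $|A|\le n$ has $\partial_{w^0}(A)\ge\alpha|A|-O(\gamma^2)n$.*
3. *$\|w^0-\bar w\|_\square\le(8\zeta+O(\gamma^2))n$.*

*Proof.* The Chernoff bound handles the type counts. Given the types and signs, $w^0[A,A']$ is a sum of independent variables in $[0,4/D]$, with total mean at most $2Kn$. By Bernstein's inequality, it deviates from its mean by more than $\gamma^2n$ with probability at most
$$2\exp\big(-\gamma^4Dn/(19K)\big)\le2e^{-4n}.$$
Take a union bound over the $16^n$ pairs $A,A'$.

On $\mathcal G$ it suffices to prove the three statements for $w^*$. Every $w^*$-degree is $1\pm O(\gamma^2)$, which gives statement 1.

For statement 2, let $g(i,\tau)$ be the fraction of nodes $u$ of type $i$ with $(u,\tau\sigma_u)\in A$. Then
$$\partial_{w^*}(A)=n\Phi(g)\pm O(\gamma^2)n,\qquad |A|=n|g|\pm O(\gamma^2)n.$$
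Apply Lemma 2 to $g/\max\{1,|g|\}$, which differs from $g$ by $O(\gamma^2)$.

For statement 3, consider the distributions $m^s_{ij}$ and $\mu_i\mu_j/2$ on triples. Both give mass at least $(1-\zeta)^2/2$ to each of $(\ell,\ell,\pm1)$, so their $\ell_1$ distance is at most $4\zeta$. Hence $\|w^*-\bar w\|_1\le(2\zeta+O(\gamma^2))n$, and we use $\|\cdot\|_\square\le4\|\cdot\|_1$. ∎

The graph $w^0$ is not regular, and it may have small sparse cuts. We repair it.

Put $a'=(a+\alpha)/2$. Call a set $A$ in the cover *weak* if $|A|\le n$ and $\partial_{w^0}(A)<a'|A|$. Call $B\subseteq V$ a *blocker* if it contains every node of degree above $1+\gamma$ and $B\times\{\pm1\}$ meets every weak set.

Choose $B$ uniformly among the blockers of minimum size, and delete all edges of $w^0$ incident to $B$. Let $b_u\in[0,1+\gamma]$ be $1+\gamma$ minus the remaining degree of $u$. Add $(b_u+b_v)/(2(n-2))$ to both weights of every pair $uv$, and call the result $w'$. All its degrees equal
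$$d'=1+\gamma+\frac1{n-2}\sum_ub_u .$$
Define $w=w'/d'$ on $\mathcal G$, and $w=\bar w$ otherwise.

**Lemma 4.** *The graph $w$ always lies in $\mathcal N(a)$, and it satisfies $w\le w^0+O(1/n)$ in every coordinate. On $\mathcal G$, we have $\|w-w^0\|_1=O(\gamma)n$.*

*Proof.* The coordinate bound is clear from the construction, and $\bar w\in\mathcal N(a)$. So assume that $\mathcal G$ holds.

*The repair is small.* By Lemma 3(1), only $O(\gamma)n$ nodes have degree above $1+\gamma$. By Lemma 3(2), every weak set has size $O(\gamma^2)n$, which is at most $\gamma n$.

A family of disjoint weak sets has total size at most $\gamma n$. Otherwise some subfamily has a union of size in $(\gamma n,2\gamma n]$. That union is weak, because the boundary is subadditive, and this is a contradiction. The nodes underlying a maximal such family, together with the nodes of high degree, form a blocker. Hence $|B|=O(\gamma)n$.

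By Lemma 3(1), the deleted weight is $O(\gamma)n$ and $\sum_ub_u=O(\gamma)n$. So $d'=1+O(\gamma)$ and $\|w-w^0\|_1=O(\gamma)n$. With Lemma 3(3), this gives $\|w-\bar w\|_\square\le n/200$.

*Large sets.* If $\sqrt\gamma\,n\le|A|\le n$, then Lemma 3(2) gives
$$\partial_w(A)\ge\alpha|A|-O(\gamma)n\ge(\alpha-O(\sqrt\gamma))|A|>a|A| .$$

*Small sets.* Let $0<|A|<\sqrt\gamma\,n$, and put $A'=A\setminus(B\times\{\pm1\})$. The set $A'$ is not weak. Each $(u,\tau)\in A$ has added edges to at least $2n-2-|A|$ nodes outside $A$, and their total weight is at least $(1-\sqrt\gamma)b_u$.

For $u\in B$ we have $b_u\ge1$. For $u\notin B$, the number $b_u$ is at least the weight deleted at $u$. Every surviving edge of $w^0$ that leaves $A'$ also leaves $A$. Therefore
$$\partial_{w'}(A)\ge(1-\sqrt\gamma)\big(\partial_{w^0}(A')+|A\setminus A'|\big)\ge(1-\sqrt\gamma)\,a'|A| .$$
Dividing by $d'$ gives $\partial_w(A)>a|A|$ for small $\gamma$. ∎

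### A.3 Proof of Claim 4

The natural substitute for $\sigma^S$ is $\prod_{u\in S}\sigma_uf(i_u)$. It has the right moments on an edge unless $S$ contains both endpoints, in which case fourth moments of $f$ appear. Since $\Gamma$ is sparse, we can correct for this edge by edge.

Let $\chi_S$ be the product, over the connected components $J$ of the induced graph $\Gamma[S]$, of
$$\begin{cases}\sigma_uf(i_u)&\text{if }J=\{u\},\\ \xi_{uv}\,y_{uv}&\text{if }J=\{u,v\}\text{ and }\xi_{uv}\ne0,\\ \sigma^J&\text{otherwise.}\end{cases}$$
Put $\bar f=\max_i|f(i)|$, so that $1\le\bar f=O(1)$. The types are independent of $\Gamma$, so
$$\mathbb E[\chi_S^2\mid\Gamma]=1,\qquad|\chi_S|\le\bar f^{\,|S|}.\tag2$$
Choose
$$t=\Big\lfloor n\cdot\min\Big\{\frac14,\ \frac\gamma{KD},\ \frac{c_1}{4\ln(2\bar f)}\Big\}\Big\rfloor .$$
Then $tp\le\gamma$, and $\bar f^{\,2t}\Pr[\mathcal G^c]\le\gamma/n$ for large $n$.

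**The form of $\Delta_{S,S'}$.** *Switching* a node $x$ means negating $\sigma_x$ and all labels $\xi_{xv}$. In the cover it exchanges $(x,1)$ and $(x,-1)$. It preserves the distribution of our experiment, the event $\mathcal G$, and the family of blockers.

Switching $x$ exchanges the two signs on the pairs at $x$, both in $w$ and in $w^{\sigma,\rho}$. It negates $\chi_S$ and $\sigma^S$ exactly when $x\in S$. For the coordinate $(uv,s)$ of $\Delta_{S,S'}$, this has three consequences.

- If $S\triangle S'$ contains a node outside $\{u,v\}$, switching that node shows that the coordinate is zero.
- If $S\triangle S'$ is $\{u\}$ or $\{v\}$, switching both $u$ and $v$ shows that it is zero.
- If $S\triangle S'=\{u,v\}$, switching $u$ shows that the coordinates $(uv,1)$ and $(uv,-1)$ are opposite.

The experiment is also invariant under permutations of the nodes. So in the last case, the multiple of $z_{uv}$ depends only on $|S|$ and $|S'|$. It remains to show that every coordinate is $O(\gamma/n)$.

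**The size of a coordinate.** Fix $e=(uv,s)$. Write $S=T\cup I$ and $S'=T\cup I'$, where $T$ avoids $u$ and $v$, the sets $I,I'$ lie in $\{u,v\}$, and $I\triangle I'$ is empty or equal to $\{u,v\}$. Let $E$ be the event that $\Gamma$ has no edge between $\{u,v\}$ and $T$. Then $\Pr[E^c]\le2tp\le2\gamma$.

First consider $E^c$. By Lemma 4, $w(e)\le\mathbf 1[uv\in\Gamma]/D+O(1/n)$. This bound depends only on $\Gamma$, is independent of $E$, and has mean $O(1/n)$. By (2) and the Cauchy–Schwarz inequality conditional on $\Gamma$,
$$\mathbb E\big[\mathbf 1_{E^c}\,|\chi_S\chi_{S'}|\,w(e)\big]=O(\gamma/n).$$

On $E$ we have $\chi_S\chi_{S'}=\chi_T^2\chi_I\chi_{I'}$, with $|\chi_I\chi_{I'}|=O(1)$. By symmetry among the pairs outside $T$,
$$\mathbb E\big[\chi_T^2\,|w(e)-w^0(e)|\big]\le\binom{n-t}2^{-1}\mathbb E\big[\chi_T^2\,\|w-w^0\|_1\big]=O(\gamma/n).$$
For the last step, use Lemma 4 and $\mathbb E\chi_T^2=1$ on $\mathcal G$. Off $\mathcal G$, use $\|w-w^0\|_1=O(n^2)$, the bound $\chi_T^2\le\bar f^{\,2t}$, and the choice of $t$.

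We may therefore replace $w$ by $w^0$. The event $E$, the variable $\chi_T$, and the variable $\chi_I\chi_{I'}w^0(e)$ are independent. Also $\mathbb E\,w^0(e)=1/(2n)$. Hence
$$\mathbb E[\chi_S\chi_{S'}w(e)]=\frac{\Pr[E]}{2n}\ \mathbb E\big[\chi_I\chi_{I'}\ \big|\ w^0(e)>0\big]\pm O(\gamma/n).$$

Given $w^0(e)>0$, the triple $(i_u,i_v,s\sigma_u\sigma_v)$ has distribution $m$, and $\chi_{\{u,v\}}=s\,y_{uv}$. By Lemma 1, the conditional expectation is
$$\begin{cases}1&\text{if }I=I',\\ \mathbb E[\sigma_u\sigma_vf(i_u)f(i_v)\mid w^0(e)>0]=s\rho&\text{if }\{I,I'\}=\{\{u\},\{v\}\},\\ \mathbb E[s\,y_{uv}]=s\rho&\text{if }\{I,I'\}=\{\emptyset,\{u,v\}\}.\end{cases}$$
The corresponding values of $\mathbb E[\sigma^S\sigma^{S'}w^{\sigma,\rho}(e)]$ are $\omega$, $\omega s\rho$ and $\omega s\rho$. Since $\Pr[E]/(2n)=\omega\pm O(\gamma/n)$, the claim follows. ∎

### A.4 Graphs with one sign per pair

Let $m\ge2$ be a power of two. Let $R$ be the tensor product of a symmetric Hadamard matrix of order $m/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It is symmetric, has entries $\pm1$ and zero row sums, and has norm $\sqrt{2m}$.

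Replace each node by $m$ copies. Give the pair of copies $(u,i),(v,j)$ the weight $w(uv,s)(1+sR_{ij})/m$ with sign $s$. This map is linear, preserves regularity, and leaves at most one sign on each pair. Every community lifts with the same ratio, so $h_k$ does not increase.

Conversely, consider a community in the new graph that contains $n_u$ copies of $u$. Split its cost according to the two terms of $1+sR_{ij}$. The first part is $m$ times the expected cost in $w$ when each node takes the band of a random copy. It is therefore at least $h_k(w)\sum_un_u$.

In the second part, terms that depend on one endpoint only vanish, because $R$ has zero row sums. By Cauchy–Schwarz over the bands, each edge $(uv,s)$ contributes at most $4w(uv,s)\|R\|\sqrt{n_un_v}/m$ in absolute value. These contributions sum to at most $(3/\sqrt m)\sum_un_u$.

So $h_k$ decreases by at most $3/\sqrt m$. Taking $m$ to be a large constant, Theorem 1 holds for graphs with one sign per pair, for $n$ divisible by a suitable constant. So does Theorem 2, with $1/5$ in place of $1/4$.
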